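# The Heisenberg integrality gap for Sparsest Cut disappears at a constant level of the Sherali–Adams hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naor and Young used the 5-dimensional discrete Heisenberg group to show that the Goemans–Linial semidefinite program for Sparsest Cut has integrality gap $\Omega(\sqrt{\log n})$. We prove that this example cannot be lifted beyond a constant level of the Sherali–Adams or sum-of-squares hierarchy. Consider instances whose capacities are the edges of a ball in the Cayley graph, and whose demands are the translates of one pattern over a smaller concentric ball. There is a universal constant $k$, which we do not compute, such that the level-$k$ Sherali–Adams linear program approximates every such instance within a universal constant factor. This includes instances on which the semidefinite program loses a factor $\Omega(\sqrt{\log n})$.

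The reason is that the vertical-versus-horizontal isoperimetric inequality, with its sharp exponent 2, holds for all finitely supported Sherali–Adams pseudo-cuts of some constant level. In the 3-dimensional Heisenberg group we prove the corresponding inequality, with its sharp exponent 4, at level 6. The proofs use no corona decomposition. In dimension 5 the only geometric input is Cheeger and Kleiner's classification of precisely monotone sets, and in dimension 3 the argument is elementary.

## 1. Introduction

An instance of the Sparsest Cut Problem on an $n$-point set $V$ is a pair of symmetric nonnegative matrices $C,D$ indexed by $V$, the capacities and the demands. Its value $\mathsf{OPT}(C,D)$ is the minimum of
$$\frac{\sum_{x,y\in V}C_{xy}\,d(x,y)}{\sum_{x,y\in V}D_{xy}\,d(x,y)}\tag{1}$$
over the cut semimetrics $d(x,y)=|f(x)-f(y)|$, where $f:V\to\{0,1\}$. Minimizing over all semimetrics induced by maps into $L_1$ gives the same value [DL97]. The Goemans–Linial value $\mathsf{SDP}(C,D)$ is the infimum of (1) over semimetrics of negative type, that is, those for which $\sqrt d$ is Hilbertian.

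Naor and Young [NY17, NY18] proved that $\mathsf{OPT}/\mathsf{SDP}$ can be of order $\sqrt{\log n}$, and Chang, Naor and Ren [CNR24] proved that it is never of larger order. The size of this gap is therefore settled. One can still hope to improve the theorem of [NY17] by showing that its example defeats stronger relaxations. We rule this out for all high enough constant levels of the standard hierarchies, by a lower bound on the value of a linear program.

Below, $a\lesssim b$ means that $a\le Kb$ for a universal constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The Sherali–Adams value $\mathsf{SA}_k$ and the Heisenberg instances are defined in Sections 1.1 and 1.2.

**Theorem 1.1.** *There is a universal constant $k\in\mathbb N$ such that every Heisenberg instance satisfies*
$$\mathsf{SA}_k(C,D)\gtrsim \mathsf{OPT}(C,D).$$
*For every integer $R\ge4$, one of these instances has $n\asymp R^6$ vertices and satisfies $\mathsf{SA}_k(C,D)\gtrsim\sqrt{\log n}\cdot\mathsf{SDP}(C,D)$.*

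### 1.1. The LP relaxation

A *$k$-junta* on a set $V$ is a real function of $f\in\{0,1\}^V$ that depends on at most $k$ values of $f$. A *pseudo-cut of level $k$* is a linear functional $\widetilde{\mathbb E}$ on the span of the $k$-juntas, such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}F\ge0$ for every nonnegative $k$-junta $F$. Equivalently, it is a family of probability distributions on $\{0,1\}^A$, for $|A|\le k$, with consistent marginals. Write
$$\Delta(x,y)=|f(x)-f(y)|,\qquad \tilde d(x,y)=\widetilde{\mathbb E}\,\Delta(x,y).$$
For $k\ge3$, the function $\tilde d$ is a semimetric.

The Sherali–Adams value $\mathsf{SA}_k(C,D)$ [SA90] is the infimum of (1) over these $\tilde d$. It is at most $\mathsf{OPT}(C,D)$, and it is computed by a linear program of size $n^{O(k)}$. A nonnegative $k$-junta is the square of a $k$-junta. Hence Theorem 1.1 also applies to the sum-of-squares relaxation of degree $2k$.

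### 1.2. The Heisenberg instances

Give $\mathbb C^2=\mathbb R^4$ the orthonormal basis $X_1,Y_1,X_2,Y_2$, where $Y_j=iX_j$, and the standard symplectic form $\omega$, with $\omega(X_j,Y_j)=1$. The group $\mathbb H^5$ is $\mathbb C^2\times\mathbb R$ with the product
$$(u,z)(u',z')=\big(u+u',\,z+z'+\tfrac12\omega(u,u')\big).$$
We identify $u$ with $(u,0)$ and call such elements *horizontal*. Put $Z=(0,1)$ and $\pi(u,z)=u$, and write $g^t$ for the scalar multiple $tg$. The span of $X_1,Y_1,Z$ is the subgroup $\mathbb H^3$.

In either group $\mathbb H$, let $S$ consist of the horizontal basis vectors and their inverses. It generates a lattice $\mathbb H_{\mathbb Z}$, with word metric $d_W$ and balls $\mathcal B_R$ about the identity $0$. We use the standard facts that $d_W(0,Z^t)\asymp\sqrt t$ for $t\in\mathbb N$, and that $|\mathcal B_R|\asymp R^4$ in $\mathbb H^3_{\mathbb Z}$ and $|\mathcal B_R|\asymp R^6$ in $\mathbb H^5_{\mathbb Z}$.

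A *Heisenberg instance* is specified by $R\in\mathbb N$ and an arbitrary nonzero weight $\mathsf w:\mathcal B_R\smallsetminus\{0\}\to[0,\infty)$ in $\mathbb H^5_{\mathbb Z}$. Its vertex set is $\mathcal B_{9R}$, and $C$ is the adjacency matrix of the Cayley graph on this set. The demands are determined by requiring, for all semimetrics $d$,
$$\sum_{x,y}D_{xy}\,d(x,y)=\sum_{x\in\mathcal B_R}\sum_h\mathsf w(h)\,d(x,xh).$$
The Poincaré inequality behind the gap in [NY17] corresponds to the weight $\mathsf w(Z^t)=t^{-3/2}$, $t\in\mathbb N$, supported on the center.

### 1.3. Bi-Lipschitz embeddings

For a finite metric space $(M,d)$, let $c_1^{(k)}(M)$ be the infimum of those $K$ for which some pseudo-cut of level $k$ and some $c>0$ satisfy $d\le c\,\tilde d\le Kd$. This quantity is nondecreasing in $k$, and it is at most the $L_1$ distortion $c_1(M)$.

It is known that $c_1(\mathcal B_R)\asymp(\log R)^{1/2}$ in $\mathbb H^5_{\mathbb Z}$ [NY18, Theorem 6], and that $c_1(\mathcal B_R)\asymp(\log R)^{1/4}$ in $\mathbb H^3_{\mathbb Z}$ [NY22, Theorem 1.6]. A constant level detects the full order of both distortions.

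**Theorem 1.2.** *Let $R\ge2$. With $k$ as in Theorem 1.1, balls in $\mathbb H^5_{\mathbb Z}$ satisfy $c_1^{(k)}(\mathcal B_R,d_W)\asymp(\log R)^{1/2}$. Balls in $\mathbb H^3_{\mathbb Z}$ satisfy $c_1^{(7)}(\mathcal B_R,d_W)\asymp(\log R)^{1/4}$.*

Any $k$ points of these doubling spaces embed into $L_1$ with distortion $O(\sqrt{\log k})$ [KLMN05]. So no single local distribution sees the obstruction in Theorem 1.2.

### 1.4. Vertical-versus-horizontal isoperimetry for pseudo-cuts

A pseudo-cut on $\mathbb H_{\mathbb Z}$ is *finitely supported* if $\widetilde{\mathbb E}f(x)=0$ for all but finitely many $x$. For such a pseudo-cut and $t\in\mathbb N$, define
$$|\partial_{\mathsf h}\widetilde{\mathbb E}|=\sum_{x\in\mathbb H_{\mathbb Z}}\sum_{\sigma\in S}\tilde d(x,x\sigma),\qquad |\partial^t_{\mathsf v}\widetilde{\mathbb E}|=\sum_{x\in\mathbb H_{\mathbb Z}}\tilde d(x,xZ^t).$$

**Theorem 1.3.** *There is a universal constant $k_0$ such that a finitely supported pseudo-cut satisfies*
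$$\bigg(\sum_{t=1}^\infty\frac{|\partial^t_{\mathsf v}\widetilde{\mathbb E}|^p}{t^{1+p/2}}\bigg)^{1/p}\lesssim\bigg(\sum_{j=0}^\infty\Big(2^{-j}\max_{1\le t\le4^j}|\partial^t_{\mathsf v}\widetilde{\mathbb E}|\Big)^p\bigg)^{1/p}\lesssim|\partial_{\mathsf h}\widetilde{\mathbb E}|\tag{2}$$
*in each of the following cases.*

*(a) The group is $\mathbb H^5_{\mathbb Z}$, the level is $k_0$, and $p=2$.*

*(b) The group is $\mathbb H^3_{\mathbb Z}$ or $\mathbb H^5_{\mathbb Z}$, the level is $6$, and $p=4$.*

The first inequality in (2) follows by grouping terms, so the content is in the second. When $\widetilde{\mathbb E}$ is evaluation at a finite set, (a) is the isoperimetric theorem of [NY17, NY18], and (b) is the discrete form of that of [NY22]. By those works, the exponent 2 in dimension 5 and the exponent 4 in dimension 3 cannot be lowered.

What is new is that (2) holds for pseudo-cuts. This is not a formal consequence of the case of sets, because every fixed level of the hierarchy has an unbounded integrality gap on general instances [CMM09].

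### 1.5. From isoperimetry to Sparsest Cut

We now deduce Theorems 1.1 and 1.2, with $k=k_0+1$. The first step adapts the localization argument of Lafforgue and Naor [LaN14].

**Lemma 1.4.** *Let $k'\ge3$, and let $\widetilde{\mathbb E}$ be a pseudo-cut of level $k'+1$ on $\mathcal B_{9R}$. Let $P$ be the sum of $\tilde d$ over the ordered adjacent pairs in $\mathcal B_{9R}$. There is a finitely supported pseudo-cut $\widetilde{\mathbb E}'$ of level $k'$ on $\mathbb H_{\mathbb Z}$ with $\tilde d'=\tilde d$ on $\mathcal B_{2R}$ and $|\partial_{\mathsf h}\widetilde{\mathbb E}'|\lesssim P$.*

*Proof.* Choose $y\in\mathcal B_{3R}$ and $s\in\{2R,\dots,3R-1\}$ uniformly and independently. Put $f'(x)=|f(x)-f(y)|$ on $\mathcal B_s$ and $f'=0$ elsewhere. Let $\widetilde{\mathbb E}'F$ be the average of $\widetilde{\mathbb E}F(f')$. This is a pseudo-cut of level $k'$, and $\tilde d'=\tilde d$ on $\mathcal B_{2R}$.

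An edge leaves $\mathcal B_s$ for at most one value of $s$. Therefore
$$|\partial_{\mathsf h}\widetilde{\mathbb E}'|\lesssim P+\frac1{R|\mathcal B_{3R}|}\sum_{x,y\in\mathcal B_{3R}}\tilde d(x,y).$$
For $h\in\mathcal B_{6R}$, the triangle inequality along a fixed shortest word for $h$ gives $\sum_{x\in\mathcal B_{3R}}\tilde d(x,xh)\le6RP$. Sum over $h$ and use $|\mathcal B_{6R}|\lesssim|\mathcal B_{3R}|$. ∎

*Proof of Theorem 1.2.* The upper bounds follow from $c_1^{(k)}\le c_1$. For the lower bounds it suffices to treat $\mathcal B_{9R}$ with $R$ a large integer.

Suppose that $d_W\le c\,\tilde d\le Kd_W$ on this ball, and apply Lemma 1.4. Then $c|\partial_{\mathsf h}\widetilde{\mathbb E}'|\lesssim K|\mathcal B_R|$. Also $c|\partial^t_{\mathsf v}\widetilde{\mathbb E}'|\gtrsim|\mathcal B_R|\sqrt t$ whenever $Z^t\in\mathcal B_R$. Hence (2) gives $K\gtrsim(\log R)^{1/p}$. ∎

*Proof of Theorem 1.1.* We use the following result of Tessera [Tes08], in the form stated in [NY18, Theorem 9]. Suppose that $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, $\psi(s)\le s$, and $\int_1^\infty\psi(s)^2s^{-3}\,ds\lesssim1$. Then each ball of $\mathbb H^5_{\mathbb Z}$ has a 1-Lipschitz map $\Psi$ into $L_1$ with $\|\Psi(x)-\Psi(y)\|_1\gtrsim\psi(d_W(x,y))$.

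Take a pseudo-cut of level $k$ on $\mathcal B_{9R}$ for which the denominator of (1) is positive. Let $P>0$ and $\widetilde{\mathbb E}'$ be as in Lemma 1.4, and put $\Lambda(h)=\sum_x\tilde d'(x,xh)$. This function is subadditive and symmetric, and $\Lambda(h)\lesssim P\,d_W(0,h)$. The ratio (1) for $\tilde d$ is at least
$$\frac{P}{\sum_h\mathsf w(h)\Lambda(h)}.\tag{3}$$
By Theorem 1.3(a), a small universal multiple of $s\mapsto P^{-1}\max_{t\in\mathbb Z,\,|t|\le s^2}\Lambda(Z^t)$ is an admissible $\psi$. Let $\Psi$ be the resulting map on $\mathcal B_{9R}$.

Every $h$ is a word of length $\|\pi(h)\|_1$ followed by some $Z^t$ with $|t|\lesssim d_W(0,h)^2$. Subadditivity gives
$$\Lambda(h)\lesssim P\big(\|\pi(h)\|_1+\psi(d_W(0,h))\big).$$
Thus the $L_1$ semimetric $d$ induced by $(\pi,\Psi)$ is $O(1)$ on edges and satisfies $d(x,xh)\gtrsim\Lambda(h)/P$. Its ratio (1) is at most a constant times (3). This proves $\mathsf{OPT}\lesssim\mathsf{SA}_k$.

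Now take $\mathsf w(Z^t)=t^{-3/2}$ for those $t\in\mathbb N$ with $Z^t\in\mathcal B_R$, and $\mathsf w=0$ elsewhere. By Cauchy–Schwarz and (2), the quantity (3) is $\gtrsim1/\sqrt{\log R}$. On the other hand, $d_W$ is bi-Lipschitz equivalent to a metric of negative type [LN06, Theorem 2.2]. Substituting that metric into (1) gives $\mathsf{SDP}\lesssim1/\log R$. ∎

### 1.6. Overview of the proof of Theorem 1.3

Call an ordered triple of points *non-monotone* if $f$ reads $0,1,0$ or $1,0,1$ on it. The total mass of non-monotone horizontal triples, summed over all scales, is bounded by the horizontal perimeter. The vertical perimeter is controlled by the non-monotone vertical triples. Section 2 proves these two facts. It then remains to charge vertical triples to horizontal ones. We may add arbitrarily many inequalities, but each must involve a bounded number of points.

In dimension 3 (Section 3), a non-monotone vertical triple forces $f$ to change value somewhere on a circle of radius about $\ell$. We locate the change on one of about $\ell^2$ arcs. This produces a non-monotone triple on which the triangle inequality is tight up to $O(\ell^{-3})$.

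In dimension 5 (Section 4), we look at nine parallel lines that cross the boundary of the cut. Five linear relations among the crossing points, each enforced by horizontal monotonicity, imply a sixth relation that expresses vertical monotonicity. The difficulty is that "the crossing point" of a line is not determined by boundedly many values of $f$. We must sum over all possible crossings and pay for the overcount. The argument is arranged so that only three crossing positions vary freely, which is what allows the exponent 2.

## 2. Averaging over positions, directions and scales

Fix a finitely supported pseudo-cut of level $k\ge3$ on $\mathbb H_{\mathbb Z}$, and put $P=|\partial_{\mathsf h}\widetilde{\mathbb E}|$. We may assume $P>0$.

### 2.1. Passing to the continuous group

The coordinate cube $Q=[-\frac12,\frac12)^{\dim\mathbb H}$ is a fundamental domain for left multiplication by $\mathbb H_{\mathbb Z}$. Declare $f(x)=f(\gamma)$ for $x\in\gamma Q$. This makes $\widetilde{\mathbb E}$ a pseudo-cut of level $k$ on $\mathbb H$. Put
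$$\varphi(g)=\int_{\mathbb H}\tilde d(x,xg)\,dx.$$
This function is bounded. It is symmetric and subadditive, because Lebesgue measure is bi-invariant. For $t\in\mathbb N$ we have $\varphi(Z^t)=|\partial^t_{\mathsf v}\widetilde{\mathbb E}|$. For horizontal $u$,
$$\varphi(u)\lesssim P|u|.\tag{4}$$
Indeed, suppose $|u|\le1$. The points $y\in Q$ with $yu\notin Q$ have measure $O(|u|)$. For each of them, $yu\in hQ$ for some $h$ of bounded word length, and $\sum_\gamma\tilde d(\gamma,\gamma h)\lesssim P$. Longer vectors are handled by subadditivity.

### 2.2. Local inequalities

Let $F,G$ be finite sums of nonnegative juntas on $\mathbb H$. Write $F\preceq G$ if $G-F$ is also such a sum. The *width* of this relation is the largest number of points inspected by any one of the juntas involved.

Adding or chaining relations does not increase their width. Multiplying a relation by a sum of nonnegative $k'$-juntas increases its width by at most $k'$. A pointwise inequality that involves $k'$ points in total is a relation of width at most $k'$.

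Let $\mathfrak s_t(u,z)=(tu,t^2z)$. Let $\mathsf U$ be the unitary group of the horizontal layer, with its Haar probability measure. It acts on $\mathbb H$ by automorphisms that fix $Z$. For $r\in2^{\mathbb Z}$ define
$$\langle F\rangle_r=\int_r^{2r}\!\!\int_{\mathsf U}\int_{\mathbb H}\widetilde{\mathbb E}\Big[F\big(y\mapsto f(x\cdot\rho\,\mathfrak s_t(y))\big)\Big]\,dx\,d\rho\,\frac{dt}{t^2}.$$
If $F\preceq G$ with width at most $k$, then $\langle F\rangle_r\le\langle G\rangle_r$. The value $\langle F\rangle_r$ does not change when a left translation or a unitary map is applied to the points that $F$ inspects.

Put $\|g\|_r=\langle\Delta(0,g)\rangle_r$, which is finite and subadditive in $g$. Let $\Phi(s)$ be the mean of $\varphi$ over the horizontal vectors of length $s$. For horizontal $u$,
$$\|u\|_r=\Phi_r(|u|),\qquad\text{where}\quad\Phi_r(s)=\int_r^{2r}\Phi(st)\,\frac{dt}{t^2}.$$
Both $\Phi$ and $\Phi_r$ are subadditive, and by (4) both are $O(Ps)$ at $s$.

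### 2.3. Non-monotone triples

The indicator that $(x,y,z)$ is non-monotone is
$$N(x,y,z)=\tfrac12\big(\Delta(x,y)+\Delta(y,z)-\Delta(x,z)\big).\tag{5}$$
A *horizontal triple* of *length* $|u|$ and *ratio* $\theta\in(0,1)$ is a triple $T=(x,xu^\theta,xu)$ with $u\ne0$ horizontal. Fix a finite set $\Theta$ of ratios that contains $\frac12$. In Section 3 we take $\Theta=\{\frac12\}$. In Section 4 it is another set that does not depend on the pseudo-cut.

**Lemma 2.1.** *There is a function $m:2^{\mathbb Z}\to[0,\infty)$ with*
$$\sum_{r\in 2^{\mathbb Z}}m(r)\lesssim P,\qquad m(2^{\pm1}r)\le\sqrt2\,m(r),\tag{6}$$
*such that every horizontal triple $T$ with ratio in $\Theta$ and length $\asymp\kappa\in2^{\mathbb Z}$ satisfies*
$$\langle N(T)\rangle_r\lesssim\kappa\,m(\kappa r).\tag{7}$$

*Proof.* Consider the nonnegative measure on $(0,\infty)$ given by
$$d\mu_\theta(s)=\big(\Phi(\theta s)+\Phi((1-\theta)s)-\Phi(s)\big)\frac{ds}{s^2}.$$
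With $g(s)=\Phi(s)/s$, its density with respect to $ds/s$ is
$$\theta\big(g(\theta s)-g(s)\big)+(1-\theta)\big(g((1-\theta)s)-g(s)\big).$$
Since $0\le g\lesssim P$, for $0<a<b$ we have
$$\int_a^b\big(g(\theta s)-g(s)\big)\frac{ds}s\le\int_{\theta a}^ag(s)\frac{ds}s\lesssim P\log\frac1\theta.$$
The same holds with $1-\theta$ in place of $\theta$. So $\mu_\theta$ has total mass $O(P)$.

By (5), a triple of ratio $\theta$ and length $l$ satisfies $\langle N(T)\rangle_r=\frac l2\mu_\theta([lr,2lr])$. We may therefore take
$$m(r)=\sum_{\theta\in\Theta}\sum_{i\in\mathbb Z}2^{-|i|/2}\mu_\theta\big([2^ir,2^{i+1}r]\big).\qquad∎$$

Let $\mathsf V=N(Z^{-1},0,Z)$ be the indicator of a non-monotone vertical triple.

**Lemma 2.2.** *Let $p\in\{2,4\}$. Suppose that for all $r\in2^{\mathbb Z}$ and $\ell\in\{1,2,4,\dots\}$,*
$$\langle\mathsf V\rangle_r\lesssim\frac P\ell+\ell^{p-1}\big(m(r/\ell)+m(r)+m(\ell r)\big).\tag{8}$$
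*Then (2) holds.*

*Proof.* Write $\nu(r)=\langle\mathsf V\rangle_r$. We first show that $\sum_r\nu(r)^p\lesssim P^p$. By (6) and (8) there are $A\asymp P$ and a multiple $m'$ of $m$, with $\sum_r m'(r)\le1$, such that
$$\nu(r)/A\le\ell^{-1}+\ell^{p-1}\big(m'(r/\ell)+m'(r)+m'(\ell r)\big).$$
In particular $\nu(r)\le4A$. When $\nu(r)>0$, choose the power of two $\ell_r\ge1$ with $2/\ell_r<\nu(r)/A\le4/\ell_r$. Then some $r^*\in\{r/\ell_r,\,r,\,\ell_rr\}$ satisfies $\ell_r^{-p}\le3m'(r^*)$.

At most three scales $r$ give the same pair $(r^*,\ell_r)$. Summing a geometric series, the scales with a given $r^*$ contribute $O(m'(r^*))$ to $\sum_r\ell_r^{-p}$. Hence $\sum_r\nu(r)^p\lesssim P^p$.

Next put $\chi(t)=\varphi(Z^{t^2})-\frac12\varphi(Z^{2t^2})\ge0$, so that $\nu(r)=\int_r^{2r}\chi(t)t^{-2}dt$. Since $\varphi$ is bounded, $\varphi(Z^{t^2})=\sum_{i\ge0}2^{-i}\chi(2^{i/2}t)$. Integrating gives $\|Z\|_r\lesssim\sum_{i\ge0}2^{-i}\nu(2^ir)$, and therefore $\sum_r\|Z\|_r^p\lesssim P^p$.

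Finally, let $0\le t\le r^2$. Average the inequality $\varphi(Z^t)\le\varphi(Z^s)+\varphi(Z^{s+t})$ over $s\in[r^2,2r^2]$ to get
$$\varphi(Z^t)\le\frac2{r^2}\int_{r^2}^{4r^2}\varphi(Z^s)\,ds\lesssim r\|Z\|_r.$$
This proves (2). ∎

## 3. Exponent 4 at level 6

We prove Theorem 1.3(b) by verifying (8) with $p=4$. All points of this section lie in $\mathbb H^3$ and are written in the coordinates of $X_1,Y_1,Z$. Fix $r$ and $\ell$, and consider the nine points
$$q_{a,b}=(a\ell,\ 2ab/\ell,\ b),\qquad a,b\in\{-1,0,1\}.\tag{9}$$
The three *rows* ($b$ fixed) are horizontal triples of ratio $\frac12$ and length $\asymp\ell$. The two outer *columns* ($a=\pm1$) are horizontal triples of ratio $\frac12$ and length $4/\ell$. The middle column is $(Z^{-1},0,Z)$.

**Step 1: two antipodal points with different values.** The following inequalities hold pointwise:
$$\mathsf V\le N(q_{1,-1},q_{1,0},q_{1,1})+\sum_b\mathsf V\,\Delta(q_{0,b},q_{1,b}),$$
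$$\mathsf V\,\Delta(q_{0,b},q_{1,b})\le N(q_{-1,b},q_{0,b},q_{1,b})+\Delta(0,Z)\,\Delta(q_{-1,b},q_{1,b}).$$
They involve six and five points, respectively. By (7) and $m\lesssim P$,
$$\langle\mathsf V\rangle_r\lesssim\frac P\ell+\ell\,m(\ell r)+\sum_b\big\langle\Delta(0,Z)\,\Delta(q_{-1,b},q_{1,b})\big\rangle_r.\tag{10}$$

**Step 2: locating the change.** Fix $b$. The points $q_{\pm1,b}$ are antipodal on a circle about the $Z$-axis, of height $b$ and radius $\asymp\ell$. Divide a half-circle between them into $I=2\ell^2$ equal arcs, with endpoints $y_0,\dots,y_I$. By (5),
$$\sum_{i=1}^I\Delta(y_{i-1},y_i)-\Delta(y_0,y_I)=2\sum_{i=1}^IN(y_0,y_{i-1},y_i).$$
Multiplying by $\Delta(0,Z)$ gives a relation of width 5. Rotations fix $0$ and $Z$, so
$$\big\langle\Delta(0,Z)\,\Delta(q_{-1,b},q_{1,b})\big\rangle_r\le2\ell^2\big\langle\Delta(0,Z)\,\Delta(y^-,y^+)\big\rangle_r.\tag{11}$$
Here $y^\pm=(\xi,\pm\zeta,b)$ are the endpoints of one arc, rotated to be symmetric about the $X_1$-direction. They satisfy $\xi\asymp\ell$ and $0<\zeta\lesssim1/\ell$.

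Put $y^*=(2\xi,0,0)$. If $f(0)\ne f(Z)$ and $f(y^-)\ne f(y^+)$, then one of $0,Z$ has the value $f(y^*)$, and one of $y^\pm$ has the other value. This gives the five-point inequality
$$\Delta(0,Z)\,\Delta(y^-,y^+)\le\sum_{o\in\{0,Z\}}\ \sum_{y\in\{y^-,y^+\}}N(o,y,y^*).\tag{12}$$

**Step 3: these triples are nearly horizontal.** Let $g=(g_1,g_2,g_3)$ with $g_1\asymp\ell$, $|g_2|\lesssim1/\ell$ and $|g_3|\lesssim1$. Then
$$g=\Big(\frac{g_1}2,\ \frac{g_2}2-\frac{2g_3}{g_1},\ 0\Big)\Big(\frac{g_1}2,\ \frac{g_2}2+\frac{2g_3}{g_1},\ 0\Big).$$
Both factors are horizontal and have length $g_1/2+O(\ell^{-3})$. Hence
$$\|g\|_r\le2\Phi_r(g_1/2)+O(P\ell^{-3}).\tag{13}$$

For $o,y$ as in (12), this estimate applies to $o^{-1}y$ and to $y^{-1}y^*$, with $g_1=\xi$. It also applies to $oy^*$, with $g_1=2\xi$. Since $(o^{-1}y^*)(oy^*)=(4\xi,0,0)$, we obtain
$$\|o^{-1}y^*\|_r\ge\Phi_r(4\xi)-4\Phi_r(\xi/2)-O(P\ell^{-3}).$$
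By (5), it follows that
$$2\langle N(o,y,y^*)\rangle_r\le8\Phi_r(\xi/2)-\Phi_r(4\xi)+O(P\ell^{-3}).$$
The difference $8\Phi_r(\xi/2)-\Phi_r(4\xi)$ is a sum of bounded multiples of $2\Phi_r(s/2)-\Phi_r(s)$ for $s=\xi,2\xi,4\xi$. By (7) it is $O(\ell\,m(\ell r))$. Substituting into (10)–(12) gives
$$\langle\mathsf V\rangle_r\lesssim\frac P\ell+\ell^3m(\ell r).$$
Lemma 2.2 completes the proof of Theorem 1.3(b). ∎

## 4. Exponent 2 in dimension 5

From now on, $q_{a,b}$ denotes the point (9) with $\ell=1$. For $\lambda=(a,b)$, the *track* $\lambda$ is the horizontal line $s\mapsto q_\lambda X_2^s$. Put
$$f_\lambda(s)=f(q_\lambda X_2^s),\qquad c_\lambda(t;h)=\big(1-f_\lambda(t-h)\big)f_\lambda(t+h).$$
When $c_\lambda(t;h)=1$, we say that the track *crosses at $t$ with precision $h$*.

The element $X_2$ commutes with $\mathbb H^3$. So, on the three tracks of a row or an outer column, the points with parameters $s,\frac{s+s'}2,s'$ form a horizontal triple. Its ratio is $\frac12$ and its length is $\asymp1+|s-s'|$.

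Every relation in this section has width bounded by a universal constant. We let $k_0$ be such a bound.

### 4.1. Choosing a transversal direction

We use the following theorem, in which no measurability is assumed. In our coordinates, its half-spaces are the affine half-spaces of $\mathbb R^3$.

**Theorem** (Cheeger and Kleiner [CK10b, Theorem 4.3])**.** *Suppose that every horizontal line of $\mathbb H^3$ meets both $E\subseteq\mathbb H^3$ and its complement in connected sets. Then $E=\varnothing$, or $E=\mathbb H^3$, or $E$ lies between an open half-space and its closure.*

For $L>0$ put $G_L=\prod_\lambda c_\lambda(0;L)$, where the product is over the nine tracks.

**Lemma 4.1.** *There are a power of two $L\ge1$, a finite set $\mathcal T$ of horizontal triples, and a finite set $\mathcal R\subset\mathsf U$, such that every $f:\mathbb H^5\to\{0,1\}$ satisfies*
$$\mathsf V(f)\le\sum_{T\in\mathcal T}N(T)(f)+\sum_{\rho\in\mathcal R}(\mathsf VG_L)(f\circ\rho).$$

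*Proof.* Let $\mathcal K$ be the set of $f$ with $\mathsf V=1$ and with $N(T)=0$ for every horizontal triple $T$. It is compact in the product topology. Take $f\in\mathcal K$.

Apply the theorem to $f^{-1}(1)$ in the span of $X_j,Y_j,Z$, for $j=1,2$. Since $f$ is not monotone on the $Z$-axis, we obtain a half-space whose boundary contains that axis. So there is a nonzero linear form $\alpha_j$ on the span of $X_j,Y_j$ such that $f(u_j,z)=1$ when $\alpha_j(u_j)>0$, and $f(u_j,z)=0$ when $\alpha_j(u_j)<0$.

The point $(u_1+u_2,z)$ is the midpoint of the horizontal segment from $(2u_1,z)$ to $(2u_2,z)$. Hence $f=1$ there if both $\alpha_j(u_j)$ are positive, and $f=0$ if both are negative. Choose $\rho\in\mathsf U$ such that $\rho X_2=u_1+u_2$ with both $\alpha_j(u_j)>0$. Then $G_L(f\circ\rho)=1$ for all large $L$.

The conditions $G_L(f\circ\rho)=1$ are open, and on $\mathcal K$ they persist when $L$ increases. By compactness, one power of two $L$ and a finite set $\mathcal R$ serve all of $\mathcal K$. Now consider the compact set of $f$ with $\mathsf V=1$ and $G_L(f\circ\rho)=0$ for all $\rho\in\mathcal R$. It is covered by the open sets $\{N(T)=1\}$, and a finite subcover gives $\mathcal T$. ∎

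Thus $L$ is a universal constant. Let $\Theta$ consist of $\frac12$ and the ratios that occur in $\mathcal T$. Fix $r$ and abbreviate $\langle\cdot\rangle=\langle\cdot\rangle_r$. Lemma 4.1 and (7) give
$$\langle\mathsf V\rangle\lesssim m(r)+\langle\mathsf VG_L\rangle.\tag{14}$$

### 4.2. Counting crossings

Let $\varepsilon\le L$ be a power of two. For an interval $J$, let $N_\lambda(J)$ be the indicator that $f_\lambda$ is non-monotone on the left endpoint, midpoint and right endpoint of $J$.

Suppose that $[s,s']$ has endpoints in $\varepsilon\mathbb Z$ and that its length is $\varepsilon$ times a power of two. Iterating (5) gives
$$\sum_{t\in\varepsilon\mathbb Z\cap[s,s')}|f_\lambda(t+\varepsilon)-f_\lambda(t)|=|f_\lambda(s')-f_\lambda(s)|+2\sum_JN_\lambda(J).\tag{15}$$
Here $J$ runs over the intervals of length at least $2\varepsilon$ in the repeated bisection of $[s,s']$, including $[s,s']$ itself.

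The next lemma controls the overcount mentioned in Section 1.6.

**Lemma 4.2.** *Fix tracks $\lambda_1,\lambda_2,\lambda_3$ and precisions $h_1,h_2,h_3\in\{\varepsilon,3\varepsilon\}$. Let $t_1,t_2,t_3$ range over $\varepsilon\mathbb Z\cap[-6L,6L]$. For each pair $(t_1,t_2)$, let $T(t_1,t_2)$ be a horizontal triple of ratio $\frac12$ and length $\asymp1$. Then*
$$\sum_{t_1,t_2,t_3}\Big\langle N(T(t_1,t_2))\prod_{i=1}^3c_{\lambda_i}(t_i;h_i)\Big\rangle\lesssim\varepsilon^{-2}\big(m(r)+m(\varepsilon r)\big).$$

*Proof.* For $\kappa\in\{2\varepsilon,4\varepsilon,\dots,16L\}$, let $n_i(\kappa)$ be the sum of $N_{\lambda_i}(J)$ over the $16L/\kappa$ intervals of length $\kappa$ in the bisection of $[-8L,8L]$. Then
$$n_i(\kappa)\preceq16L/\kappa,\qquad\langle n_i(\kappa)\rangle\lesssim m(\kappa r),\tag{16}$$
where the second bound follows from (7). Put $W_i=2\sum_\kappa n_i(\kappa)$.

A crossing indicator is at most the sum of the grid increments in its window, and each increment lies in at most six windows. So (15) gives $\sum_tc_{\lambda_i}(t;h_i)\preceq6(1+W_i)$. Apply this first to the sum over $t_3$. In the part containing $W_3$, drop the factor $N(T)$ and apply it also to $t_1$ and $t_2$. In the other part, drop the two remaining crossing indicators. We obtain
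$$\sum_{t_1,t_2,t_3}N(T(t_1,t_2))\prod_ic_{\lambda_i}(t_i;h_i)\ \preceq\ 6\sum_{t_1,t_2}N(T(t_1,t_2))+216(1+W_1)(1+W_2)W_3.$$
By (7), the first term on the right contributes $O(\varepsilon^{-2}m(r))$.

Expand the second term into products of one, two or three factors $n_i(\kappa_i)$. In each product keep a factor with the smallest length $\kappa$, and bound the others by (16). Since $1+\sum_{\kappa'\ge\kappa}16L/\kappa'\lesssim1/\kappa$, there is a universal constant $K$ with
$$(1+W_1)(1+W_2)W_3\preceq K\sum_{i=1}^3\sum_\kappa\kappa^{-2}n_i(\kappa).$$
By (16) and (6), this term contributes
$$O\Big(\sum_\kappa\kappa^{-2}m(\kappa r)\Big)=O\big(\varepsilon^{-2}m(\varepsilon r)\big).$$
Each relation used here comes from a product of at most four sums of juntas of bounded size. Its width is therefore bounded independently of $\varepsilon$. ∎

### 4.3. Propagating crossings through the nine tracks

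For a power of two $\delta\le L$, put
$$A_\delta=\prod_{b=-1}^1c_{0,b}(0;\delta),\qquad E_\delta=\mathsf V\,A_\delta\,(1-A_{\delta/2})\,c_{1,1}(0;L)\,c_{1,-1}(0;L).$$

**Lemma 4.3.** $\ \langle E_\delta\rangle\lesssim\delta^{-1}\big(m(r)+m(\delta r)\big)$.

*Proof.* Put $\varepsilon=\delta/16$, and let $\mathcal O$ be the set of odd multiples of $\varepsilon$. For $t\in\varepsilon\mathbb Z$, let $B_\lambda(t)$ be the indicator that $f_\lambda$ is not monotone on $\varepsilon\mathbb Z\cap[t-8\delta,t+8\delta]$. This is a 257-junta. By (15), (7) and (6),
$$\langle B_\lambda(t)\rangle\lesssim\delta\,m(\delta r).\tag{17}$$

**Step 1: selecting five crossings.** Suppose that $\mathsf VA_\delta(1-A_{\delta/2})=1$ and that $B_{0,b}(0)=0$ for all $b$. Then each track $(0,b)$ crosses with precision $\varepsilon$ at a unique $s_b\in\mathcal O\cap[-\delta,\delta]$.

Since $\mathsf V=1$, both $s_{-1}$ and $s_1$ have the sign opposite to that of $s_0$. Since $A_{\delta/2}=0$, some $|s_b|$ exceeds $8\varepsilon$. Hence
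$$|s_{-1}+s_1-2s_0|>8\varepsilon,\qquad|s_{\pm1}-s_0|\le2\delta.\tag{18}$$
This implication involves a bounded number of points.

Next, iterate the three-point inequality
$$(1-f(x))f(z)\le(1-f(x))f(y)+(1-f(y))f(z)$$
to get $c_\lambda(0;L)\preceq\sum_{\tau\in\mathcal O\cap[-L,L]}c_\lambda(\tau;\varepsilon)$. For $s=(s_{-1},s_0,s_1)$ and $\tau=(\tau_{-1},\tau_1)$, write
$$U(s,\tau)=c_{1,1}(\tau_1;\varepsilon)\,c_{1,-1}(\tau_{-1};\varepsilon)\prod_bc_{0,b}(s_b;\varepsilon).$$
We have shown that
$$E_\delta\preceq\sum_bB_{0,b}(0)+\sum_{s,\tau}U(s,\tau),$$
where $s\in(\mathcal O\cap[-\delta,\delta])^3$ satisfies (18) and $\tau\in(\mathcal O\cap[-L,L])^2$.

Left translation by $X_2^\sigma$ adds $\sigma$ to all five parameters and preserves $\langle U\rangle$. Average over the $L/(2\varepsilon)$ values $\sigma\in2\varepsilon\mathbb Z\cap[0,L)$. A given translated tuple arises from $O(1)$ values of $\sigma$, because its entry $s_0$ is within $\delta$ of $\sigma$. Therefore
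$$\langle E_\delta\rangle\lesssim\delta\,m(\delta r)+\varepsilon\sum_{(s,\tau)\in\mathcal Z}\langle U(s,\tau)\rangle.\tag{19}$$
Here $\mathcal Z$ is the set of tuples in $(\mathcal O\cap[-2L,2L])^5$ that satisfy (18). Note that $|\mathcal Z|\lesssim\varepsilon^{-3}$.

**Step 2: five deductions.** We use two rules. Each is valid unless one of two specified horizontal triples is non-monotone.

*Column rule.* Let $a=\pm1$. If $(a,1)$ and $(a,-1)$ cross at $t$ and $t'$ with precision $h$, then $(a,0)$ crosses at $(t+t')/2$ with precision $h$. The two triples have endpoint parameters $(t-h,t'-h)$ and $(t+h,t'+h)$.

*Row rule.* If $(0,b)$ and $(1,b)$ cross at $t$ and $t'$ with precision $\varepsilon$, then $(-1,b)$ crosses at $2t-t'$ with precision $3\varepsilon$. The two triples meet $(0,b)$ and $(1,b)$ at the parameters $(t-\varepsilon,t'+\varepsilon)$ and $(t+\varepsilon,t'-\varepsilon)$. For instance, on the first triple these two points have the values $0$ and $1$, so monotonicity forces $f_{-1,b}(2t-t'-3\varepsilon)=0$.

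For $(s,\tau)\in\mathcal Z$, define the positions
$$t_{0,b}=s_b,\qquad t_{1,\pm1}=\tau_{\pm1},\qquad t_{1,0}=\tfrac12(\tau_1+\tau_{-1}),\qquad t_{-1,b}=2s_b-t_{1,b}.$$
They lie in $\varepsilon\mathbb Z\cap[-6L,6L]$. Let $c_\lambda$ denote $c_\lambda(t_\lambda;3\varepsilon)$ for tracks in column $-1$, and $c_\lambda(t_\lambda;\varepsilon)$ for the others.

Assume $U(s,\tau)=1$, and apply the rules in the order listed below. The tracks $\lambda_1,\lambda_2$ are the inputs of the rule. The track $\lambda_3$ is a further track whose crossing is already known.

| Deduction | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ |
|---|---|---|---|
| column $1$ | $(1,1)$ | $(1,-1)$ | $(0,0)$ |
| row $1$ | $(0,1)$ | $(1,1)$ | $(1,-1)$ |
| row $-1$ | $(0,-1)$ | $(1,-1)$ | $(1,1)$ |
| row $0$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
| column $-1$ | $(-1,1)$ | $(-1,-1)$ | $(0,0)$ |

If all five deductions succeed, then the track $(-1,0)$ crosses with precision $3\varepsilon$ both at $2s_0-t_{1,0}$ and at $s_{-1}+s_1-t_{1,0}$. By (18), the distance between these positions lies in $(8\varepsilon,4\delta]$. Thus $B_{-1,0}(t_{-1,0})=1$.

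Otherwise, consider the first deduction that fails. In all cases we have the pointwise inequality
$$U(s,\tau)\le B_{-1,0}(t_{-1,0})+\sum_{\text{five deductions}}c_{\lambda_1}c_{\lambda_2}c_{\lambda_3}\big(N(T)+N(T')\big),\tag{20}$$
where $T,T'$ are the two triples of the deduction. This inequality involves a bounded number of points.

**Step 3: summation.** In each line of the table, $T$ and $T'$ have length $\asymp1$ and depend only on $(t_{\lambda_1},t_{\lambda_2})$.

Moreover, $(t_{\lambda_1},t_{\lambda_2},t_{\lambda_3})$ determines $(s,\tau)\in\mathcal Z$ up to $O(1)$ choices. Indeed, one of these three positions is some $s_b$, which by (18) leaves $O(1)$ possibilities for $s$. Once $s$ is fixed, the other two positions determine $\tau$.

We can therefore sum (20) over $\mathcal Z$, using (17) and Lemma 4.2:
$$\sum_{\mathcal Z}\langle U(s,\tau)\rangle\lesssim\varepsilon^{-3}\delta\,m(\delta r)+\varepsilon^{-2}\big(m(r)+m(\varepsilon r)\big).$$
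Substitute this into (19), and use (6) and $\varepsilon\asymp\delta\lesssim1$. ∎

### 4.4. Proof of Theorem 1.3(a)

Fix $\ell\in\{1,2,4,\dots\}$. Chain the twelve-point inequalities $A_\delta\le A_{\delta/2}+A_\delta(1-A_{\delta/2})$ over the powers of two $\delta\in(1/\ell,L]$, and multiply by $\mathsf V\,c_{1,1}(0;L)\,c_{1,-1}(0;L)$. This gives
$$\mathsf VG_L\preceq A_{1/\ell}+\sum_\delta E_\delta.$$
We have $\langle A_{1/\ell}\rangle\le\Phi_r(2/\ell)\lesssim P/\ell$. By (6), $m(\delta r)\le\sqrt{\delta\ell}\;m(r/\ell)$. So (14) and Lemma 4.3 yield
$$\langle\mathsf V\rangle_r\lesssim m(r)+\frac P\ell+\sum_\delta\frac{m(r)+\sqrt{\delta\ell}\;m(r/\ell)}\delta\lesssim\frac P\ell+\ell\big(m(r)+m(r/\ell)\big).$$
This is (8) with $p=2$, and Lemma 2.2 completes the proof. ∎

## 5. Earlier work and directions for further research

The use of the Heisenberg group against the Goemans–Linial program was proposed by Lee and Naor [LN06]. Cheeger and Kleiner [CK10a, CK10b] proved that the resulting gap is unbounded, and Cheeger, Kleiner and Naor [CKN11] proved that it is at least a power of $\log n$. The isoperimetric inequality was conjectured in [LaN14]. Its sharp forms were proved by corona decompositions in [NY18, NY22]. For sets, Sections 2–4 give short proofs of those two inequalities.

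Several of our ingredients come from this line of work.

- The role of monotone sets is due to Cheeger and Kleiner [CK10b]; see also Lee and Raghavendra [LR10].
- The nine points (9) lie on the ruled surface described in [CK10b, Lemma 2.4].
- Lemma 2.1 is a version of the bound on total non-monotonicity in [CKN11].
- The use of a direction that commutes with a copy of $\mathbb H^3$ is the slicing idea of [NY17].
- Long thin regions like those of Section 3 are central to [NY22].

Theorem 1.1 belongs to a series of results showing that known gap instances are solved at a constant level of a hierarchy. Barak et al. [BBH+12] did this for Unique Games instances. O'Donnell and Zhou [OZ13] did it for the Balanced Separator instances of [DKSV06]. Replacing a square root by a family of linear bounds, as in (8), is also a device used in [OZ13]. Those proofs use sums of squares, and unbounded gaps of that kind survive a growing number of Sherali–Adams rounds [KS09, RS09]. For the Heisenberg instances, a linear program suffices. We know of no earlier bound on their gap that exploits a constant level of either hierarchy.

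Our results do not bound the worst-case gap of these hierarchies. In particular, they say nothing about the recent gap instances for uniform demands [OAI26].

The constant $k_0$ is not explicit, because Lemma 4.1 uses compactness. At level 7, the argument of Section 1.5 and Theorem 1.3(b) already give $c_1^{(7)}(\mathcal B_R)\gtrsim(\log R)^{1/4}$ in $\mathbb H^5_{\mathbb Z}$. It would be interesting to find the least level at which $c_1^{(k)}(\mathcal B_R)$ is unbounded in $R$, and the least level at which it has order $\sqrt{\log R}$.
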